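# How Much Separation Does Greedy k-means++ Need to Find Every Cluster?

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy k-means++ samples $\ell$ candidates in each iteration and keeps the one that lowers the cost the most. Chen et al. [2025] analyzed it with $\ell=\ln k$ on balanced clusters with exponential tails and separation $k^\theta$. We ask how small $\theta$ can be if every cluster must receive a seed and the number of candidates may be chosen freely.

The threshold is $\theta=5/12$ for the best fixed number of candidates, and $\theta=1/3$ if the number may change between iterations. For the usual choice $\ell=\ln k$ it is $\theta=1/2$. Extra candidates cannot lower the thresholds further, because the greedy comparison may prefer a second seed in an old cluster to the first seed in a new one. We determine the exact exponent of this event: for $\theta<1$ and $\ell=k^\lambda$ with $\lambda>\max(0,1-2\theta)$, the worst-case probability of missing a cluster is $k^{\min\{0,\,1-3\theta+\lambda+\min(\lambda,\theta)/2\}+o(1)}$.

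## 1 Introduction

The k-means problem asks for $k$ centers that minimize the sum of squared distances from the data points to their nearest centers. It is usually attacked with Lloyd's heuristic [Lloyd, 1982], which in general cannot move a center between distant clusters. A basic task of a seeding method is therefore to *cover* every cluster, that is, to place a seed in it.

The k-means++ method of Arthur and Vassilvitskii [2007] samples each seed in proportion to its squared distance from the earlier seeds. Its greedy variant samples $\ell$ candidates in this way and keeps the best. This variant is the default in Scikit-learn, with $\ell=\ln k+\Theta(1)$, although its worst-case approximation ratio is worse than that of k-means++ [Bhattacharya et al., 2020, Grunau et al., 2023].

To explain its success, Chen et al. [2025] introduced *EWW* inputs. These consist of $k$ clusters of comparable size, with unit radius and exponential tails, at mutual distances of order $d=k^\theta$. For $\theta>1/2$ and $\ell=\ln k$, they conclude that the greedy algorithm is more likely than k-means++ to cover all clusters.

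In their account, an iteration fails only if none of its candidates lies in an uncovered cluster. If that were the whole story, enough candidates would make up for any $\theta>0$. This suggests our question: **to what extent can candidates be traded for separation?**

### 1.1 Our Results and Contributions

**Theoretical challenge.** There is a second way to fail. A candidate in a covered cluster may be one unit closer than the existing seed to many uncovered clusters. It saves about $d$ on each of them. If there are many more than $d$ such clusters, it beats a candidate that saves $d^2$ by covering a new one. More candidates make such points easier to find. They also bias the positions of earlier seeds, which can create more such points.

**Main theoretical result.** For $\theta<1$, the worst-case probability of this second kind of failure is governed by

$$\frac{\ell\,\sqrt{\min(\ell,d)}\;k}{d^3}.$$

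This gives the following thresholds. Above each threshold, every EWW input is fully covered with probability $1-o(1)$. Below it, the guarantee fails, and a cluster is missed with probability $1-o(1)$ on some EWW input.

| Number of candidates (polynomially bounded) | Threshold for $\theta$ | Attained by |
|---|---|---|
| Best schedule $\ell_1,\dots,\ell_k$ | $1/3$ | $\ell_t=\lceil (1+\frac{k^{1/3}}{k-t+1})\ln^2k\rceil$ |
| Best fixed $\ell$ | $5/12$ | $\ell=\lceil k^{1/6}\rceil$ |
| $\ell=\ln k+\Theta(1)$ | $1/2$ | |
| Every fixed $\ell\ge\ln k$ | $1$ | |

The optimal schedule does not depend on $\theta$, and it uses only $O(k\ln^2k)$ candidates in total.

**A correction.** For $\ell=\ln k$ and $\theta>1/2$, Lemma 12 of Chen et al. [2025] bounds the failure probability by $k^{-\Omega(\ln k)}$. (This is the version of their Lemma 6 that allows unequal distances.) Its proof omits what a covered candidate saves on other clusters. The bound is false for $1/2<\theta<1$, where the correct worst-case value is $k^{1-3\theta+o(1)}$. Their comparison with k-means++ survives, since k-means++ fails with probability $\Omega(k^{1-2\theta})$ by their Lemma 5.

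**Analysis overview.** Give each cluster mass about one. Over a whole run, a unit of covered mass is sampled about $\ell/d^2$ times. So the task is to determine how much covered mass can win a comparison.

A winning covered point needs about $d$ uncovered clusters next to it. Disjoint stars with about $d$ leaves each provide mass $k/d$ of such points. To get more, many hubs must share their leaves, and every one of these hubs must be seeded on the side facing away from the leaves. We build an input on which the greedy rule does exactly this, for about $\sqrt{\min(\ell,d)}$ hubs per star. Our main technical result is that no input does worse.

**Scope.** The results are asymptotic, and we do not treat the boundary values of the exponents. The input for the $1/3$ lower bound has spherical clusters in dimension $O(\ln k)$. The input for the $5/12$ lower bound has clusters that are centrally symmetric but not spherical. For spherical clusters, our results place the fixed-$\ell$ threshold in $[2/5,5/12]$.

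### 1.2 Other Related Work

Bhattacharya et al. [2020] showed that a point lying between many clusters attracts the greedy rule, and derived an $\Omega(\ell\log k)$ lower bound on the approximation ratio. Our constructions build on this idea. Their attractive point is an outlier whose distance from its cluster is comparable to the separation, which EWW inputs exclude. Ours are typical points of their clusters.

Grunau et al. [2023] proved nearly matching worst-case bounds of about $\ell^3\log^3k$. Bamas et al. [2024] showed that the greedy rule can have a super-constant ratio even on concentrated clusters. For plain k-means++, Kaplan and Naori [2026] sharpened the approximation bounds, and Kłopotek [2017] bounded the covering probability under gap conditions. We know of no earlier covering guarantee for the greedy algorithm on EWW inputs with $\theta<1/2$.

Our proofs adapt four classical ideas:

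- the $\varepsilon$-net argument [Haussler and Welzl, 1987];
- backwards analysis [Seidel, 1993];
- the first-moment bound on increasing subsequences [Hammersley, 1972];
- Maurey's sampling method for covering numbers [Pisier, 1981].

### 1.3 Organization

Section 2 defines the algorithm and the inputs. Section 3 proves the upper bound, and Section 4 gives the hard inputs. Section 5 derives the thresholds. The appendices contain the deferred proofs.

## 2 Preliminaries

**k-Means Clustering.** As in Chen et al. [2025], clusters may be continuous. An input is a finite measure $\nu=\sum_{i=1}^k\nu_i$ on $\mathbb R^m$, with $m$ arbitrary. A finite point set is a scaled counting measure. Let $\mu_i$ be the mean of $\nu_i$, and let $|\nu|$ be the total mass. The cost of a center set $S$ is $\int\min_{s\in S}\|y-s\|^2\,d\nu(y)$.

**Algorithm 1** Greedy k-means++ with schedule $\ell_1,\dots,\ell_k$

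```
S ← ∅
for t = 1, ..., k do
    Draw ℓ_t independent candidates, with ν-density proportional to the
        squared distance to S (with constant density if t = 1).
    Let s_t be a candidate x minimizing cost(S ∪ {x}); break ties arbitrarily.
    S ← S ∪ {s_t}
return S
```

All schedules satisfy $\ell_t\le k^{O(1)}$. Fix $\theta>0$ and a sufficiently large constant $\Lambda$, and put $d=k^\theta$. An input is *EWW* if it has three properties.

- *Exponentially Distributed:* $\nu_i\{\|x-\mu_i\|>\rho\}\le\Lambda e^{-\rho/\Lambda}$ for all $\rho\ge0$, and $\int\|x-\mu_i\|^2d\nu_i\ge1/\Lambda$.
- *Well Separable:* $\|\mu_i-\mu_j\|\ge d$ for $i\ne j$.
- *Well Spread:* $\|\mu_i-\mu_j\|\le\Lambda d$, and each $\nu_i$ has mass in $[1,\Lambda]$.

In our hard inputs, $\|x-\mu_i\|$ has exactly the exponential law of mean one.

We take $k$ to be large. We write $a\lesssim b$ for $a\le b(\ln k)^{O(1)}$. An event holds *with overwhelming probability* if it fails with probability $k^{-\omega(1)}$.

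**Concentration balls.** We use the concentration balls of Chen et al., with a larger radius. Let $C_i$ be the ball of radius $r=\ln^2k$ around $\mu_i$. A cluster and its points are *covered* if its ball contains a seed. An iteration is *wasted* if its seed lies in a ball that is already covered. We stop the process after the first wasted iteration. Quantities attached to iterations that are not reached are zero.

While the seeds lie in distinct balls, the cost is $\Omega(k)$, and the parts of the $\nu_i$ outside their balls contribute $k^{-\omega(1)}$ to it. Hence, at the price of $k^{-\omega(1)}$ in every probability, we may restrict each $\nu_i$ to $C_i$. In exchange, we assume only that the chosen candidate is within $1$ of the best for the restricted measure. We do this from now on.

A cluster is then missed exactly when some iteration is wasted. A wasted iteration is *starved* if all its candidates are covered, and *misled* otherwise.

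**Notation.** Consider an iteration $t\ge2$. Let $D_t(y)$ be the distance from $y$ to the earlier seeds, and let $u_t=k-t+1$ be the number of uncovered clusters. The *gain* of $x$ is

$$G_t(x)=\int\Delta_t(x,y)\,d\nu(y),\qquad\text{where }\Delta_t(x,y)=\big(D_t(y)^2-\|x-y\|^2\big)_+ .$$

Let $p_t$ be the $\nu$-density of a candidate, and let $P_t$ be the law of $s_t$ given the past. Let $\tau_t$ be the largest gain among $\ell_t-1$ independent candidates, with $\tau_t=-\infty$ if $\ell_t=1$.

**Observation 1.** *An uncovered cluster costs $\Theta(d^2)$. A covered cluster costs between $\Omega(1)$ and $O(r^2)$. Consequently, with $\pi_t=\ell_td^2/(u_td^2+k)$, we have $\pi_t\lesssim\ell_tp_t(x)\lesssim\pi_t$ for uncovered $x$, and $\ell_tp_t(x)\lesssim\pi_t/d^2$ for covered $x$.*

Summing over the $\ell_t$ candidate positions gives the next observation.

**Observation 2.** *Given the past,*
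$$\ell_tp_t(x)\Pr[\tau_t<G_t(x)-1]\;\le\;\frac{dP_t}{d\nu}(x)\;\le\;\ell_tp_t(x)\Pr[\tau_t\le G_t(x)+1].$$

Call iteration $t$ *$g$-calm* if, given the past, the probability that some candidate has gain at least $g-1$ is at most $1/2$. In such an iteration,

$$\frac{dP_t}{d\nu}(x)\ge\frac{\ell_tp_t(x)}2\qquad\text{whenever }G_t(x)\ge g.\tag{1}$$

**Observation 3.** *Consider $w\ge\ln^2k$ consecutive iterations starting at $t\ge2$. Let $g\ge Au_td^2/w$, where $A$ is a large constant. With overwhelming probability, either a waste occurs by the end of these iterations, or at least half of them are $g$-calm.*

*Proof.* Seeds that are not wasted reduce only the cost of uncovered clusters. Their gains from iteration $t$ onward therefore total $O(u_td^2)$, so at most $w/8$ of them gain $g-2$ or more. Every non-calm iteration produces such a gain with probability at least $1/2$. The claim follows from the Chernoff bound. ∎

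## 3 Covering Guarantee of Greedy k-Means++

This section bounds the probability of a misled iteration. The case $J=0$ below is a fixed number of candidates.

**Theorem 1.** *Let $\theta\le1$ and $\ell_t=\lceil\ell(1+J/u_t)\rceil$, where $\ell\ge2$ and $0\le J\le k$. Put $\bar\ell=\min(\ell,d)$. On every EWW input,*
$$\Pr[\text{the process ends in a misled iteration}]\lesssim\ell\sqrt{\bar\ell}\,\Big(\frac k{d^3}+\frac Jd\Big).$$

**Proof Outlines.** We call a seed *big* if it saves a substantial amount on many clusters. Clusters whose seeds are not big contain little mass that can mislead the algorithm (Lemma 2). Big seeds are rare late in the run (Lemma 3). Early in the run they can be frequent, but they cannot fill a large prescribed set of clusters (Lemma 4). So a large mass of misleading covered points forces a large mass of equally attractive uncovered points (Lemma 5). These are sampled $d^2$ times as often, and each one chosen is another big seed.

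**Definition 1 (Capped Gain).** *Let $\kappa=5\Lambda rd$ and $\delta=d^2/20$. Define*
$$K_t(x)=\int\min\{\kappa,\Delta_t(x,y)\}\,d\nu(y),\qquad L_t(M)=\{x:K_t(x)\ge M\delta\}.$$
*A seed $s_t$ with $t\ge2$ that is not wasted is* big *if $s_t\in L_t(1)$, and* small *otherwise.*

Both $G_t$ and $K_t$ are nonincreasing in $t$. If $x$ and $x'$ lie in the same ball, their squared distances to any data point differ by at most $\kappa$. Also, an uncovered point saves at least $(1-o(1))d^2$ on its own cluster. Therefore

$$G_t(x)=K_t(x)\ \text{ for covered }x,\qquad G_t(x)\ge K_t(x)+10\delta\ \text{ for uncovered }x.\tag{2}$$

Moreover, the cap implies that

$$x\in L_t(1)\ \Longrightarrow\ \nu\{y:\|x-y\|<D_t(y)\}\ge V:=\delta/\kappa\gtrsim d.\tag{3}$$

The next four lemmas use the assumptions of Theorem 1. They are proved in Appendix A.

**Lemma 1 (Empty Ball Lemma).** *Suppose each iteration $t\ge2$ determines a measure $\xi_t\le k^{O(1)}\nu$ of total mass $\lesssim1$. Suppose also that $\mathbb E[\xi_t(B)\mid\text{past}]\lesssim P_t(B)$ for all Borel sets $B$. Then for every $T$,*
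$$\mathbb E\sum_{t<T}\xi_t(L_T(1))\lesssim k/d.$$

**Lemma 2.** *Let $Y_T$ be the mass of the part of $L_T(2)$ that lies in clusters covered by small seeds. Then $\mathbb EY_T\lesssim k/d$.*

**Lemma 3.** *For $1\le T\le k$, the expected number of big seeds from iteration $T$ onward is $\lesssim k^2/(Td)$.*

**Lemma 4.** *Fix a set of $n$ clusters, a time $T\le k/2$, and $z\ge1$. With probability at least $1-e^{-z}$, the number of big seeds placed in these clusters by time $T$ is $\lesssim\sqrt{\ell Tn/d}+z$.*

Let $T_0=k/(2\sqrt{\bar\ell})$, and let $N$ be the number of big seeds after time $T_0$. Put
$$Z_T=Y_T+N+\sqrt{\bar\ell}\,k/d.$$
Lemmas 2 and 3 give $\mathbb EZ_T\lesssim\sqrt{\bar\ell}\,k/d$. Write $\mathrm{cov}_T(M)$ and $\mathrm{unc}_T(M)$ for the covered and uncovered mass of $L_T(M)$ at the start of iteration $T$.

**Lemma 5.** *With overwhelming probability, for all $T\ge2$ and all integers $M\ge9$,*
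$$\mathrm{cov}_T(M)\lesssim Z_T+\frac{Mk}d+\frac{\ell T}k\,\mathrm{unc}_T(M-2).$$

*Proof.* If $\ell\ge d$, then $T_0\le\sqrt{\bar\ell}\,k/d$, and so $\mathrm{cov}_T(M)\le Y_T+\Lambda(N+T_0+1)\lesssim Z_T$. Assume from now on that $\ell<d$. The set $L_T(M)$ is empty unless $M=O(k)$, so by a union bound we may fix $T$ and $M$.

We first approximate the random set $L_T(M)$ by a member of a small fixed family. Independently of the algorithm, draw $y_1,\dots,y_q$ from $\nu/|\nu|$, where
$$q=\lceil M|\nu|\kappa\ln^2k/\delta\rceil\lesssim Mk/d.$$
For each vector $a\in[0,2\Lambda^2d^2]^q$ whose entries are multiples of $1/k$, define
$$\Gamma_a=\Big\{x:\ \frac{|\nu|}q\sum_{j\le q}\min\big\{\kappa,(a_j-\|x-y_j\|^2)_+\big\}\ge(M-1)\delta\Big\}.$$
Let $\Gamma$ be the set $\Gamma_a$ for which $a_j$ is $D_T(y_j)^2$ rounded down.

Fix a run of the algorithm and a point $x$. Up to a rounding error of $O(1)$, the expression defining $\Gamma$ is a sum of independent terms in $[0,\delta/(M\ln^2k)]$, with total mean $K_T(x)$. By the Chernoff bound with relative deviation $1/(2M)$, the point $x$ violates
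$$L_T(M)\subseteq\Gamma\subseteq L_T(M-2)\tag{4}$$
with probability $e^{-\Omega(\ln^2k)}$. By Markov's inequality, with overwhelming probability (4) holds outside a set of mass at most $1$.

For each $a$, sort the clusters into $O(\ln k)$ classes according to $\nu(\Gamma_a\cap C_i)\in(p,2p]$, where $p\ge1/k$ is a power of two. The clusters left over carry $O(1)$ mass of $\Gamma_a$. Given the $y_j$, these classes do not depend on the algorithm, and there are $k^{O(q)}$ of them over all $a$. So with overwhelming probability Lemma 4 holds for all of them at time $T'=\min(T,T_0)$, with $z=O(q\ln k+\ln^2k)\lesssim Mk/d$.

Now consider one class of $\Gamma$. Suppose that at the start of iteration $T$ it contains

- $n_1$ clusters covered by big seeds chosen by time $T'$,
- $n_2$ other covered clusters, and
- $n_3$ uncovered clusters.

Put $\chi=\ell T'/k$, so that $\chi\le\min(\ell T/k,\sqrt{\bar\ell})$. Lemma 4 gives
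$$n_1\lesssim\sqrt{\chi(n_1+n_2+n_3)k/d}+Mk/d.$$
By the AM–GM inequality, it follows that
$$n_1\lesssim(\chi+M)k/d+n_2+\chi n_3 .$$
By (4), we have $pn_2\le Y_T+\Lambda(N+1)+1$ and $pn_3\le\mathrm{unc}_T(M-2)+1$. The covered mass of $\Gamma$ in this class is at most $2p(n_1+n_2)$, and $p\le\Lambda$. Summing over the classes and using (4) once more proves the lemma. ∎

*Proof of Theorem 1.* Let $\ell^*=\ell(1+Jd^2/k)$. Then $u_t\pi_t\le2\ell^*$, and hence $\sum_t\pi_t\lesssim\ell^*$.

Fix an iteration $T$, condition on the past, and put $M_T=\lfloor(\tau_T-1)/\delta\rfloor$. Suppose a given candidate is covered and wins although another candidate is uncovered. Let $\tau_T$ refer to the other candidates. By (2), we have $M_T\ge9$, and the winner lies in $L_T(M_T)$. Observation 1 yields
$$\Pr[T\text{ is misled}\mid\text{past}]\lesssim\frac{\pi_T}{d^2}\,\mathbb E\big[\mathbf 1_{M_T\ge9}\,\mathrm{cov}_T(M_T)\mid\text{past}\big].$$
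An uncovered point of $L_T(M_T-2)$ has gain at least $(M_T+8)\delta>\tau_T+1$, again by (2). Observations 1 and 2 therefore give
$$\Pr[s_T\text{ is big}\mid\text{past}]\gtrsim\pi_T\,\mathbb E\big[\mathbf 1_{M_T\ge9}\,\mathrm{unc}_T(M_T-2)\mid\text{past}\big].$$
Combining these bounds with Lemma 5, we obtain, up to an additive $k^{-\omega(1)}$,
$$d^2\Pr[\text{misled}]\lesssim\sum_T\pi_T\,\mathbb EZ_T+\frac kd\sum_T\frac{\pi_T\,\mathbb E\tau_T}{\delta}+\frac\ell k\sum_TT\Pr[s_T\text{ is big}].$$

The first term is $\lesssim\ell^*\sqrt{\bar\ell}\,k/d$.

For the second term, note that $\mathbb E\tau_T\le\mathbb EG_T(s_T)+1$. The seeds chosen while $u\le u_T<2u$ gain $O(ud^2)$ in total, including a possible wasted seed. Summing over powers of two $u$ shows that this term is $\lesssim\ell^*k/d$.

For the third term, apply Lemma 3 to each dyadic range of $T$. This gives $\lesssim\ell k/d$.

Thus $\Pr[\text{misled}]\lesssim\ell^*\sqrt{\bar\ell}\,k/d^3$, which is the stated bound. ∎

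## 4 Covering Lower Bounds

We give two hard inputs. The first applies to all schedules. The second shows that the factor $\sqrt{\bar\ell}$ in Theorem 1 is necessary. Say that the algorithm *fails with odds $F$* if it misses a cluster with probability at least $(1-o(1))F/(1+F)$.

**Theorem 2.** *Let $\theta<1$. There is an EWW input with spherically symmetric clusters in dimension $O(\ln k)$ on which every schedule with all $\ell_t\ge\ell\ge1$ fails with odds $F\gtrsim\ell k/d^3$. This holds even if $\ell_t$ depends on the input and on the earlier iterations.*

**Theorem 3.** *Let $\theta<1$ and $\ell=k^{\lambda+o(1)}$ with $\lambda>0$. There is an EWW input with centrally symmetric clusters of equal mass on which the algorithm with $\ell$ candidates per iteration fails with odds $F\gtrsim\ell\sqrt{\bar\ell}\,k/d^3$.*

Both proofs end with the same step. In this section $g=d^2\ln k$. A covered point $x$ is a *trap* in iteration $t$ if $G_t(x)\ge g$ and $D_t(x)\ge1/\ln k$.

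**Lemma 6.** *Let all $\ell_t\ge\ell$. Suppose that with probability $1-o(1)$, either a waste occurs by time $k/20$, or the traps have mass at least $W$ in every iteration of $(k/40,k/20]$. Then the algorithm fails with odds $F\gtrsim\ell W/d^2$.*

*Proof.* Call an iteration *exposed* if it is $g$-calm and the traps have mass at least $W$. By (1), an exposed iteration is wasted with probability at least some $\eta\gtrsim\ell W/(kd^2)$.

Let $f$ be the probability of a waste. By Observation 3, at least $k/100$ exposed iterations are reached with probability at least $1-o(1)-f$. The process has at most one waste, so $f\ge(\eta k/100)(1-o(1)-f)$. Take $F=\eta k/100$. ∎

*Proof of Theorem 2.* Let $n=\lceil d\ln^2k\rceil$ and $h=\lfloor k/(2n+1)\rfloor$. In dimension $m=O(\ln k)$, fix a unit vector $e$. Choose unit vectors $v_1,\dots,v_k$ orthogonal to $e$ with $|\langle v_i,v_j\rangle|\le1/10$ for $i\ne j$; random vectors have this property with high probability. Put $q_j=\frac12e+\frac{\sqrt3}2v_j$.

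The input has $h$ stars. Star $i$ has a *hub* of mass $\Lambda$ centered at $10dv_i$. It also has $2n$ *leaves* of mass $1$, centered at $10dv_i\pm dq_j$ for $j\le n$. The remaining clusters have mass $1$ and are centered at unused points $10dv_i$. Every cluster is spherically symmetric with exponential radius.

A leaf is at distance $d$ from its hub. Its squared distance to every other center is at least $1.35d^2$. All distances between centers are at most $22d$, so the input is EWW.

Call a star *intact* if at least $n/2$ of its pairs of opposite leaves contain no seed. Up to time $k/20$, at most $k/(10n)\le h/4$ stars are not intact.

*Many hubs are covered early.* Every point of an uncovered hub of an intact star has gain at least $nd^2/4\ge g$. Since $|\nu|=(1+o(1))k$, uncovered points have $p_t\ge c/k$ for an absolute constant $c>0$. Suppose fewer than $h/2$ hubs are covered. Then at least $h/4$ intact stars have uncovered hubs, and by (1) a $g$-calm iteration covers one with probability at least $c\Lambda h/(9k)$.

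By Observation 3, with overwhelming probability either there is a waste or at least $k/100$ of the first $k/40$ iterations are $g$-calm. Since $\Lambda$ is large, the Chernoff bound shows that, with probability $1-o(1)$, either there is a waste or $h/2$ hubs are covered by time $k/40$. In the latter case, at least $h/4$ intact stars have covered hubs throughout $(k/40,k/20]$.

*Each such hub contains traps.* Let its center be $\mu$ and its seed be $\mu+z_0$. This seed is the nearest one for all uncovered leaves of the star. Let $\bar q$ be the average of $q_j$ over the seedless pairs. Then $\|\bar q\|\ge\langle\bar q,e\rangle=1/2$. By passing to the opposite leaves if necessary, assume that $\langle z_0,\bar q\rangle\le0$.

Consider the points $x=\mu+z$ of the hub with $\langle z,\bar q\rangle\ge\|\bar q\|/(2\sqrt m)$. They have mass $\Omega(1)$, and they satisfy $D_t(x)=\|z-z_0\|\ge1/(2\sqrt m)$. Reassigning the leaf at $\mu+dq_j$ to $x$ saves
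$$2d\langle z-z_0,q_j\rangle+\|z_0\|^2-\|z\|^2$$
per unit of mass. Summing over the seedless pairs gives
$$G_t(x)\ge(1-o(1))\,\frac n2\Big(\frac d{2\sqrt m}-r^2\Big)\ge g .$$
So these points are traps, and Lemma 6 applies with $W=\Omega(h)\gtrsim k/d$. ∎

**The ladder input.** For Theorem 3, we let $H$ hubs share one set of *lower* leaves. The hubs lie successively closer to a set of *upper* leaves on the opposite side. If they are seeded in order, the upper leaves pull each seed away from the lower leaves. *Private* leaves and *timers* enforce this order, and *anchors* provide a common baseline distance. Set

$$n=\lceil d\ln^2k\rceil,\quad U=2nd,\quad h=\Big\lfloor\frac k{4n}\Big\rfloor,\quad H=\Big\lfloor\frac{\sqrt{\bar\ell}}{\ln^3k}\Big\rfloor,\quad N=\Big\lceil\frac{k\ln^3k}{\bar\ell}\Big\rceil .$$

For $1\le w\le H$, set
$$\beta_w=3U(H-w),\quad\gamma_w=\beta_w+\tfrac32U,\quad a_w=\tfrac{w-1}2,\quad\rho_w=\sqrt{4d^2-2da_w-a_w^2}.$$

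The vectors $e_0,e_j,f_j,o_Q,v_i$ below are orthonormal, and each cluster $i$ has its own vector $v_i$. There are $h$ ladders, indexed by $j$. For each $w\le H$ there are $N$ cliques of timers of *class* $w$.

| Cluster $i$ | Number | Center $\mu_i$ |
|---|---|---|
| Hub $w$ of ladder $j$ | one for each $(j,w)$ | $df_j+a_we_j+\rho_wv_i$ |
| Upper leaf of ladder $j$ | $2n$ per ladder | $2df_j+de_j+10dv_i$ |
| Lower leaf of ladder $j$ | $n$ per ladder | $2df_j-de_j+10dv_i$ |
| Private leaf of hub $i'=(j,w)$ | $\lceil\beta_w/d^2\rceil$ per hub | $\frac{\lVert\mu_{i'}\rVert^2}{2\rho_w}v_{i'}+10dv_i$ |
| Timer in clique $Q$ of class $w$ | $\lceil\gamma_w/d^2\rceil$ per clique | $do_Q+dv_i$ |
| Anchor | all remaining clusters | $dv_i$ |

Upper and lower leaves number at most $3k/4$. Hubs, private leaves and timers number $O((h+N)H^2\ln^2k)=o(k)$. So there are at least $k/5$ anchors. All distances between centers lie in $[d,21d]$.

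Each cluster has mass $1$. Let $R$ be exponential with mean one, and let all signs be uniform and independent.

- A point of a hub of ladder $j$ with $R\ge1$ is $\mu_i+\sigma e_j\pm\sqrt{R^2-1}\,e_0$, where $\sigma=\pm1$.
- Every other point is $\mu_i\pm Re_0$, and we give it $\sigma=0$.

In both cases the distance to the center is exactly $R$, so the input is EWW. In each hub, the points with $\sigma=+1$ have mass at least $1/6$, and so do those with $\sigma=-1$. The following lemma is proved in Appendix B.

**Lemma 7.** *With probability $1-o(1)$, by time $k/40$ either a waste occurs or every hub has a seed with $\sigma=+1$. In the latter case, in each later iteration, a hub point with $\sigma=-1$ saves at least $(2-o(1))d$ on every uncovered lower leaf of its ladder.*

*Proof of Theorem 3.* Up to time $k/20$, at most $k/(10n)\le h/2$ ladders have more than half of their lower leaves covered. In the other ladders, Lemma 7 shows that every hub point with $\sigma=-1$ has gain at least $(1-o(1))nd\ge g$. Such a point also has $D_t\ge2$, so it is a trap. Apply Lemma 6 with $W=hH/12\gtrsim\sqrt{\bar\ell}\,k/d$. ∎

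## 5 Analysis of the Separation Thresholds

We now add the starved iterations and obtain the results of Section 1.1.

**Theorem 4.** *Let every iteration use $\ell=k^{\lambda+o(1)}$ candidates, where $\ell=\Omega(\ln k)$. Define*
$$\alpha=3\theta-1-\lambda-\tfrac12\min(\lambda,\theta).$$

*(a) If $\lambda<1-2\theta$, then on every EWW input a cluster is missed with probability $1-o(1)$.*

*(b) If $\lambda>1-2\theta$ and $\theta<1$, then the worst-case probability of a miss is $k^{-\alpha+o(1)}$ when $\alpha\ge0$, and $1-o(1)$ when $\alpha<0$.*

*(c) If $\theta>1$, then on every EWW input a cluster is missed with probability $k^{-\omega(1)}$.*

*Proof.* Let $\varepsilon_t$ be the probability that a single candidate is uncovered. Iteration $t$ is starved with probability $(1-\varepsilon_t)^{\ell_t}$. By Observation 1,
$$\varepsilon_t=\Omega\Big(\min\Big\{1,\frac{u_td^2}{kr^2}\Big\}\Big),\qquad1-\varepsilon_t\lesssim\frac k{d^2},\qquad\varepsilon_k=O\Big(\frac{d^2}k\Big).\tag{5}$$

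In case (a) we have $\ell\varepsilon_k=o(1)$. So the last iteration, if it is reached, is starved with probability $1-o(1)$. This argument does not use $\ell=\Omega(\ln k)$.

In cases (b) and (c), starvation has probability $k^{-\omega(1)}$. Indeed, if $\theta\le1/2$ then $\ell\varepsilon_t\ge k^{\Omega(1)}$, and if $\theta>1/2$ then $(1-\varepsilon_t)^\ell\le k^{-\Omega(\ln k)}$.

The upper bound in (b) now follows from Theorem 1. The lower bound follows from Theorem 2 if $\lambda=0$, and from Theorem 3 if $\lambda>0$.

In case (c), a covered point gains at most $\kappa|\nu|=o(d^2)$. By (2), no iteration is misled. ∎

**Corollary 1.** *The four thresholds in the table of Section 1.1 hold.*

*Proof.* The last two rows follow from Theorem 4. For the last row, take $\lambda=2$ when $\theta<1$.

*Best fixed $\ell$.* Let $\theta>5/12$ and $\lambda=1/6$. Then $\lambda>1-2\theta$, so starvation is negligible. For $\theta\le1$, Theorem 1 bounds the probability of being misled by $k^{5/4-3\theta+o(1)}=o(1)$. For $\theta>1$, no iteration is misled.

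Now let $\theta<5/12$. By passing to subsequences, assume that $\ell=k^{\lambda+o(1)}$. If $\lambda<1-2\theta$, the argument for (a) applies. Otherwise $\lambda>0$ and
$$\alpha\le\max\{6\theta-5/2,\ 9\theta/2-2\}<0,$$
so Theorem 3 gives failure probability $1-o(1)$.

*Best schedule.* Let $\theta>1/3$, and use the schedule of Theorem 1 with $\ell=\ln^2k$ and $J=k^{1/3}$. By (5), $\ell_t\varepsilon_t=\Omega(\ln^2k)$, so starvation is negligible. For $\theta\le1$, the probability of being misled is $\lesssim k^{1-3\theta}+k^{1/3-\theta}$. For $\theta>1$ it is zero. If $\theta<1/3$, Theorem 2 with $\ell=1$ shows that every schedule fails with probability $1-o(1)$. ∎

The failures also affect the objective, since a missed cluster costs $\Omega(d^2)$ while the optimum is $O(k)$. On the ladder input, the expected approximation ratio is therefore $\gtrsim\min\{d^2/k,\ \ell\sqrt{\bar\ell}/d\}$. This is polynomial in $k$ when $1/2<\theta<1$ and $\lambda>2\theta/3$.

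## 6 Conclusions

We determined how far candidates can substitute for separation in greedy k-means++. The limits come from comparing candidates by cost. If one instead keeps the farthest of $k$ candidates, no iteration is misled, and by (5) every EWW input is covered with overwhelming probability for any $\theta>0$.

Two questions remain. The first is the exact fixed-$\ell$ threshold for spherical clusters, which Theorems 2 and 4 place between $2/5$ and $5/12$. The second is whether a subsequent run of Lloyd's heuristic lowers any of the thresholds.

## A Missing Proofs in Section 3

*Proof of Lemma 1.* Choose $b\lesssim1$ such that each $\xi_t$ has total mass at most $b$ and $\mathbb E[\xi_t(B)\mid\text{past}]\le bP_t(B)$. For a fixed set $B$, consider
$$\exp\Big(\frac1{2b}\sum_{t'\le t}\xi_{t'}(B)\Big)\cdot\mathbf 1[s_1,\dots,s_t\notin B].$$
This is a supermartingale. Indeed, $e^x\le1+2x$ on $[0,1/2]$, so one step multiplies it in expectation by at most $1-P_t(B)+\mathbb E[\xi_t(B)\mid\text{past}]/b\le1$. Hence the probability that $B$ has no seed before time $T$ while $\sum_{t<T}\xi_t(B)\ge2b\ln^2k$ is at most $e^{-\ln^2k}$.

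Fix $y$. Choose $\epsilon=k^{-O(1)}$ such that $\sum_t\xi_t\le\nu/\epsilon$. For $1\le j\le|\nu|/\epsilon$, let $B_j$ be the smallest closed ball around $y$ of mass at least $j\epsilon$. Every open ball around $y$ either has mass at most $\epsilon$, or contains some $B_j$ and exceeds it in mass by at most $\epsilon$.

The open ball $B(y)$ of radius $D_T(y)$ around $y$ contains no seed before time $T$. A union bound over $j$ shows that
$$\sum_{t<T}\xi_t(B(y))\le1+2b\ln^2k$$
with overwhelming probability. This sum never exceeds $kb$, so its expectation is $\lesssim1$. Finally, (3) and Fubini's theorem give
$$V\sum_{t<T}\xi_t(L_T(1))\le\int\sum_{t<T}\xi_t(B(y))\,d\nu(y).$$
Taking expectations completes the proof. ∎

*Proof of Lemma 2.* If $s_t$ covers a new ball, let $\xi_t$ be the restriction of $\nu$ to the points $x$ of that ball with $G_t(x)>G_t(s_t)+2$. Otherwise let $\xi_t=0$.

The density $p_t$ varies by at most a constant factor on an uncovered ball. By the upper bound in Observation 2, a given uncovered point $x$ is counted in $\xi_t$ with probability
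$$O\big(\ell_tp_t(x)\Pr[\tau_t<G_t(x)-1]\big).$$
By the lower bound in Observation 2, this is $O(\frac{dP_t}{d\nu}(x))$. So Lemma 1 applies to the measures $\xi_t$.

It remains to show that $\xi_t$ counts every $x\in L_T(2)$ in the ball of a small seed $s_t$ with $t<T$. Adding $x$ and $s_t$ in either order gives the same total gain, so
$$G_t(x)+G'=G_t(s_t)+G_{t+1}(x),$$
where $G'$ is the gain of $s_t$ after $x$ has been added. The two points lie in the same ball, so $G'\le K_t(s_t)<\delta$. Also $G_{t+1}(x)\ge K_T(x)\ge2\delta$. Hence $G_t(x)>G_t(s_t)+\delta>G_t(s_t)+2$. ∎

*Proof of Lemma 3.* Since $k^2/(Td)\ge1$, we may ignore the first and last $\ln^3k$ iterations. Cover the other iterations from $T$ onward by $O(\ln k)$ consecutive blocks $I=[a,a+w)$, where $w=\lfloor\min(a,u_a)/4\rfloor$. We show that each block contains $\lesssim(u_a/w)(k/d)$ big seeds in expectation. This suffices because $u_a/w=O(k/T)$.

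Let $I'=[a-w,a)$ and $g=Au_{a-w}d^2/w$. On $I'\cup I$, both $u_t$ and $\pi_t$ vary by at most constant factors. Every big seed of $I$ lies in $L_a(1)$ and is uncovered at the start of iteration $a$. We split these seeds according to their gain at time $a$.

*Seeds with $G_a\ge g$.* These lie in the set $E$ of points of $L_a(1)$ that are uncovered at time $a$ and have $G_a\ge g$. Given the past at time $a$, the expected number of candidates drawn from $E$ during $I$ is $\lesssim w\pi_a\nu(E)$.

Throughout $I'$, the points of $E$ were uncovered and had gain at least $g$. By (1) and Observation 3, with overwhelming probability
$$w\pi_a\nu(E)\lesssim\sum_{t\in I'}P_t(E)\le\sum_{t<a}P_t(L_a(1)).$$
Lemma 1 with $\xi_t=P_t$ bounds the expectation of the right side by $\lesssim k/d$.

*Seeds with $G_a<g$.* Let these be $x_1,\dots,x_j$, chosen at times $t_1<\dots<t_j$. Put $c_i(y)=\min\{\kappa,\Delta_{t_i}(x_i,y)\}$. If $c_i(y)>0$, then $x_i$ becomes the nearest seed of $y$, and therefore
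$$\Delta_a(x_i,y)=D_a(y)^2-D_{t_i+1}(y)^2\ge c_1(y)+\dots+c_i(y).$$
Since $c_i(y)\le\kappa$, it follows that
$$\sum_i\Delta_a(x_i,y)\ge\sum_i\frac{c_i(y)}\kappa\sum_{i'\le i}c_{i'}(y)\ge\frac1{2\kappa}\Big(\sum_ic_i(y)\Big)^2 .$$
Each $c_i$ has integral at least $\delta$, because $x_i$ is big. Integrating and applying the Cauchy–Schwarz inequality gives $jg\ge(j\delta)^2/(2\kappa|\nu|)$. Hence
$$j\le2g\kappa|\nu|/\delta^2\lesssim(u_a/w)(k/d).\qquad∎$$

*Proof of Lemma 4.* Call a tuple $(x_1,\dots,x_j)$ *admissible* if, for each $i$, the points strictly closer to $x_i$ than to all of $x_1,\dots,x_{i-1}$ have mass at least $V$. By (3), any $j$ big seeds, listed in order of selection, form an admissible tuple.

Strict Voronoi cells are disjoint. So at most $|\nu|/V$ entries of a tuple can come last in an admissible ordering. Repeating this argument backwards shows that at most $(|\nu|/V)^j$ of its $j!$ orderings are admissible. The admissible tuples within the $n$ given clusters therefore have $\nu^{\otimes j}$-measure at most
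$$\frac{(\Lambda n)^j(|\nu|/V)^j}{j!}.$$

Up to time $T\le k/2$ there are at most $4\ell T$ candidate positions. Given the past, each candidate has $\nu$-density $O(1/k)$. Take a union bound over the choices of $j$ positions in distinct iterations. For constants $C$ and $C'$, the probability of at least $j$ big seeds in the given clusters is at most
$$\frac{(4\ell T)^j}{j!}\Big(\frac Ck\Big)^j\frac{(\Lambda n|\nu|/V)^j}{j!}\le\Big(\frac{C'\ell Tn}{Vj^2}\Big)^j .$$
This is at most $e^{-z}$ once $j\ge z+\sqrt{eC'\ell Tn/V}$. ∎

## B Missing Proofs in Section 4

*Proof of Lemma 7.* We compute the gains and then follow the algorithm through $H$ stages. All statements about the run apply until the first waste.

**The first seed.** Each center has norm $O(d)$ and is orthogonal to all but $o(k)$ of the others. So the mean of $\nu$ has norm $o(d)$. The cost of a single center is a constant plus $|\nu|$ times its squared distance to this mean. Anchor points have norm $(1+o(1))d$, and all other points have norm at least $(\sqrt2-o(1))d$. With probability $1-o(1)$ some first candidate lies in an anchor, and then so does $s_1$.

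**Gains.** Let $\bar x$ be $x$ without its $e_0$-component. Put
$$\psi(x,y)=2\langle\bar x,\bar y\rangle-\|\bar x\|^2+d^2,$$
so that $\|x-y\|^2=\|\bar y\|^2+d^2-\psi(x,y)+O(r^2)$. A point of hub $w$ has $\|\bar x\|^2=5d^2-2da_w+O(H)$. For $x$ and $y$ in different clusters, direct substitution gives the following values.

| $x$ | $y$ | $\psi(x,y)$ |
|---|---|---|
| Anchor | any | $0$ |
| Timer | same clique | $d^2$ |
| Hub $w$, sign $\sigma$ | its private leaf | $d^2+O(H)$ |
| Hub $w$, sign $\sigma$ | upper leaf of its ladder | $2d(w-1+\sigma)+O(H)$ |
| Hub $w$, sign $\sigma$ | lower leaf of its ladder | $-2d\sigma+O(H)$ |
| All other pairs | | at most $-d^2$ |

For an uncovered point $y$ outside the cluster of $x$, we have
$$\Delta_t(x,y)=\Big(\psi(x,y)-\max_{t'<t}\psi(s_{t'},y)+O(r^2)\Big)_+ .\tag{6}$$
The maximum is nonnegative because $s_1$ lies in an anchor. A point gains $O(d^2)$ on its own cluster, and nothing on other covered clusters.

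Suppose that no leaf has a seed. Suppose also that in each ladder, the seeded hubs are $1,\dots,b$ for some $b\ge0$, and that all their seeds have $\sigma=+1$. Then, up to an error of $O(d^2+n(H+r^2))=o(U)$, the gains are as follows.

- A point of a leaf, or of a timer whose clique has a seed, gains $0$.
- A point of a seedless clique of class $w$ gains $\gamma_w$.
- A point of a hub $w\le b$ gains $U\cdot\mathbf 1_{\sigma=-1}$.
- A point of a hub $w>b$ gains $\beta_w+2U(w-1+\sigma-b)_++U\cdot\mathbf 1_{\sigma=-1}$.

We need no estimate for the gains of anchor points.

**Stages.** Stage $1$ starts at iteration $2$. Stage $w$ ends, and stage $w+1$ starts, when $\lceil N/2\rceil$ cliques of class $w$ have a seed. We show that, with overwhelming probability, the following invariant holds throughout stage $w$.

> No leaf and no clique of class greater than $w$ has a seed. In each ladder, the seeded hubs are $1,\dots,b$ with $b\in\{w-1,w\}$, and all their seeds have $\sigma=+1$.

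The invariant holds at the start of stage $1$. Call a point a *target* if it has $\sigma=+1$ and lies in an uncovered hub $w$. Under the invariant, and up to $o(U)$:

- targets gain $\gamma_w+U/2$;
- points of seedless cliques of class $w$ gain $\gamma_w$;
- all other hub points, all leaves, all cliques with a seed, and all cliques of higher class gain at most $\gamma_w-U/2$.

For a hub $w'>w$, the last claim follows from $\beta_{w'}+2U(w'-w+1)\le\beta_w+U$.

During the stage, at least $N/2$ cliques of class $w$ are seedless. An iteration therefore has a candidate in one of them, except with probability $e^{-\Omega(\ell N/k)}=k^{-\omega(1)}$. The seed is then a target, an anchor point, or a point of a seedless clique of class at most $w$. So the invariant is preserved within the stage.

To pass to the next stage, we must show that hub $w$ is seeded in every ladder before stage $w$ ends. Call an iteration *clean* if no anchor or timer candidate has gain above $\gamma_w+U/4$. An iteration that seeds a clique of class $w$ is clean. No such clique has a seed when the stage begins, so a completed stage contains at least $N/2$ clean iterations.

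Condition on the past and on the iteration being clean. The candidates remain independent, and the probability that a candidate is a target does not decrease. If some candidate is a target, then a target wins. Hence, when hub $w$ is still uncovered in $i$ ladders, a clean iteration covers one of these hubs with probability $\Omega(\min\{1,i\ell/k\})$.

With overwhelming probability, the number of clean iterations needed to cover all $h$ of them is thus at most
$$\sum_{i\le h}\Big\lceil\Big(1+\frac k{i\ell}\Big)\ln^{3/2}k\Big\rceil=O\Big(\frac k{\bar\ell}\ln^{5/2}k\Big)<\frac N2 .$$
This establishes the invariant for stage $w+1$. By the end of stage $H$, every hub has a seed with $\sigma=+1$.

**Conclusion.** Every seed chosen during the stages gains at least $U\ge2d^2\ln^2k$. The cost after the first iteration is $O(kd^2)$. So the stages end within $O(k/\ln^2k)$ iterations, before time $k/40$. This proves the first statement.

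Until a waste occurs, all further seeds lie outside the hubs. By the table, every seed $s$ then satisfies $\psi(s,y)\le0$ for every point $y$ of an uncovered lower leaf. A hub point $x$ of the same ladder with $\sigma=-1$ has $\psi(x,y)=2d+O(H)$. The second statement now follows from (6). ∎
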